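# Nearly independent samples from entropic mean-field equilibria via Best Response particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-particle version of the Mean-Field Best Response flow for entropy-regularized zero-sum games with a bounded bilinear payoff. Let $\kappa$ be the inverse temperature in units of the payoff. For $N\gtrsim\kappa^4\log\kappa$, we prove that after a time of order $\log N$ the joint law of *all* $N$ particles, started from the reference measures, is within relative entropy $O(\kappa^4/N)$ of independent draws from the mixed Nash equilibrium. This order is optimal. We also prove that the shuffled history of logit fictitious play is asymptotically i.i.d. in total variation. We deduce that, at any fixed temperature and accuracy, $n+o(n)$ Gibbs samples suffice to produce $n$ jointly nearly independent equilibrium samples. With modified dynamics, this extends to smooth convex-concave functions of finitely many bounded moments.

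## 1. Introduction

Min-max problems over probability measures model the training of generative adversarial networks and other adversarial learning tasks [7, 10, 14]. Their solution is a pair of distributions, so in practice a solver has to deliver samples.

Lascu, Majka and Szpruch [17] showed that the Mean-Field Best Response (MF-BR) flow solves the entropy-regularized problem at an exponential rate that does not depend on the temperature. We ask what this rate is worth once the flow is replaced by particles: how many best responses does one independent equilibrium sample cost? The usual propagation of chaos estimates certify independence for only $o(N)$ of $N$ particles. We show that, for best response dynamics in zero-sum games, the whole population becomes independent.

### 1.1. Notation and setup

Let $\mathcal X,\mathcal Y$ be Borel subsets of $\mathbb R^d$ with reference probability measures $\pi,\rho$. Atoms are allowed, so finite games are included. For $\sigma>0$ and $\beta:=2/\sigma^2$, consider
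$$\min_{\nu\in\mathcal P(\mathcal X)}\max_{\mu\in\mathcal P(\mathcal Y)}\ F(\nu,\mu)+\frac{\sigma^2}{2}\big(\mathrm{D_{KL}}(\nu|\pi)-\mathrm{D_{KL}}(\mu|\rho)\big).\tag{1}$$
Its saddle point $(\nu_\sigma^*,\mu_\sigma^*)$ is the mixed Nash equilibrium (MNE). Put $E=\mathcal X\times\mathcal Y$ and $m_*=\nu_\sigma^*\otimes\mu_\sigma^*$. For a law $P$ on $E^n$, write
$$\mathsf H(P)=\mathrm{D_{KL}}(P|m_*^{\otimes n}),\qquad \mathsf d(P)=\mathrm{TV}(P,m_*^{\otimes n}).$$
The entropy $\mathsf H$ is **not** divided by $n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2. Best response particle dynamics

For $F(\nu,\mu)=\iint f\,d\nu\,d\mu$, the best responses are
$$\Psi_\sigma(\mu)(dx)\propto e^{-\beta\int f(x,\cdot)d\mu}\pi(dx),\qquad \Phi_\sigma(\nu)(dy)\propto e^{\beta\int f(\cdot,y)d\nu}\rho(dy).$$
If $m\in\mathcal P(E)$ has marginals $\nu,\mu$, set $B(m)=\Psi_\sigma(\mu)\otimes\Phi_\sigma(\nu)$. The MF-BR flow consists of the marginals of $\partial_tm_t=\alpha(B(m_t)-m_t)$. It has two natural random versions.

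- **The MF-BR particle system.** There are $N$ particles in $E$ with independent Poisson clocks of rate $\alpha$. When its clock rings, a particle is redrawn from $B(m)$, where $m$ is the empirical measure of the other $N-1$ particles.
- **Logit fictitious play.** The first point has law $\pi\otimes\rho$. Each later point is drawn from $B(m)$, where $m$ is the empirical measure of all earlier points.

#### 1.2.1. Sketch of the independence proof

Take $n$ independent points of law $m_*$ and add a best response to their empirical measure. The new point has density $1-u+O(n^{-1})$ relative to $m_*$, where the random field $u$ is of order $n^{-1/2}$. Errors of this size are not summable.

Now shuffle the $n+1$ points. Their joint density becomes an average over which point came last. Its first-order term is the total payoff of the population against itself, which is zero. The remainder is of order $n^{-3/2}$, and this is summable.

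The main work is to show that the dynamics also approaches the product law from far away. For this we combine the cancellation with a relative entropy inequality and an exponential form of the Lyapunov estimate of [17].

### 1.3. Our contribution

Suppose $F$ is bilinear with $|f|\le L$, and let $\kappa=2+12L/\sigma^2$.

1. For $N\ge C\kappa^4\log\kappa$, the invariant law of the particle system satisfies $\mathsf H\le C\kappa^4/N$. This level is approached at rate $\alpha/2$, and the order $\kappa^4/N$ cannot be improved.
2. The shuffled history of logit fictitious play is asymptotically indistinguishable from i.i.d. equilibrium play.
3. A batch of $n$ points within total variation $\varepsilon$ of $m_*^{\otimes n}$ costs $n+\widetilde O(\kappa^4/\varepsilon^2)$ Gibbs samples. Temperature and accuracy enter only through an additive overhead.

We also obtain the cost $n+o(n)$ when $F$ contains a smooth convex-concave function of finitely many bounded moments. All constants are independent of the dimension, and $f$ need only be measurable.

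### 1.4. Related works

#### 1.4.1. Best response and fictitious play dynamics

Stochastic fictitious play is due to Fudenberg and Kreps [8]. Hofbauer and Sandholm [9] proved that its empirical frequencies converge in finite zero-sum games. Mean-field flows of this type were analysed in [6] for one player and in [17] for two.

Kim et al. [14] implement MF-BR with an inner Langevin loop, but leave its particle error unanalysed. For a different algorithm they bound the bias of the mean empirical measure. Langevin particle methods for games are studied in [5, 19], and their mean-field limit can oscillate [18].

#### 1.4.2. Propagation of chaos and sampling

Ben Arous and Zeitouni [3] proved asymptotic independence of $k=o(N)$ particles for mean-field Gibbs measures. Lacker [16] obtained the entropy bound $O(k^2/N^2)$ for diffusions; see [1] for recent extensions.

Kook et al. [15] turn such estimates into samplers. Their bounds are of order $k^2/N^2$ for weak interactions and $k/N$ for convex functionals, and a Gaussian example shows that the former is sharp. None of these bounds tends to zero at $k=N$. Ours is of order $k/N^2$. Finite-particle bias correction for one player is considered in [21].

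We borrow several ideas. Measuring entropy against a product law follows [13, 20]. The linear analogue of our cancellation is that a skew drift preserves the standard Gaussian [12]. Hiding added points by shuffling appears in sample amplification [2]. Our treatment of nonlinear $F$ is a variant of the Hubbard–Stratonovich transformation [11].

## 2. Main results

**Assumption 1** (Bounded bilinear objective). $F(\nu,\mu)=\iint f\,d\nu\,d\mu$, where $f$ is measurable and $|f|\le L$.

**Assumption 2** (Smooth convex-concave function of moments). With $f$ as above,
$$F(\nu,\mu)=\iint f\,d\nu\,d\mu+G\Big(\int\varphi\,d\nu,\int\psi\,d\mu\Big).$$
Here $\varphi,\psi$ are measurable maps into the closed unit balls of two Euclidean spaces. The function $G$ is $C^3$ near the product of these balls. On that product it is convex-concave, and its first three derivatives have operator norm at most $L$.

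Assumption 2 includes Assumption 1. With $\mathcal Y$ a single point, it also includes mean-field two-layer networks with bounded neurons, finitely many data and a smooth convex loss. In both cases we put $\kappa=2+12L/\sigma^2$.

**Proposition 2.1** (Existence). *Under Assumption 2, problem (1) has a unique MNE. Under Assumption 1 and for $N\ge2$, the particle system has a unique invariant law $P^N_\infty$, to which it converges in total variation.*

**Theorem 2.2** (Independence of the whole population). *There are absolute constants $C_0,C$ with the following property. Let Assumption 1 hold and $N\ge C_0\kappa^4\log\kappa$. Then the law $P^N_t$ of the particle system, started from any exchangeable law, satisfies*
$$\mathsf H(P_t^N)\le e^{-\alpha t/2}\big(\mathsf H(P_0^N)+CN^4\big)+\frac{C\kappa^4}{N},\qquad t\ge0.$$

For the initial law $(\pi\otimes\rho)^{\otimes N}$ we have $\mathsf H(P_0^N)\le\kappa N$.

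**Corollary 2.3** (Invariant law). *Under the same assumptions, for every $1\le k\le N$, the $k$-particle marginal $P^{N,k}_\infty$ of $P^N_\infty$ satisfies $\mathsf H(P_\infty^{N,k})\le C\kappa^4k/N^2$.*

**Proposition 2.4** (Optimality). *Let $\pi=\rho$ be uniform on $\{-1,0,1\}$ and $f(x,y)=xy$. For all $\sigma>0$ and $N\ge2$,*
$$\mathsf H(P^N_\infty)\ge c\min\{1,\beta^4/N\}.$$

Thus the population size needed for joint independence at low temperature is $\sigma^{-8}$ in the worst case, up to one logarithm.

**Theorem 2.5** (Fictitious play). *Let Assumption 1 hold and fix $\sigma>0$. Let $P_n$ be the law of the first $n$ points of logit fictitious play, listed in uniformly random order. Then $\mathsf d(P_n)\to0$.*

For the last result, a *Gibbs call* returns one independent sample from each of the laws
$$\propto e^{-\beta\int f(x,\cdot)d\mu-w\cdot\varphi(x)}\pi(dx),\qquad \propto e^{\beta\int f(\cdot,y)d\nu-w'\cdot\psi(y)}\rho(dy).$$
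The algorithm chooses the vectors $w,w'$ and the measures $\nu,\mu$, which are finitely supported probability measures or zero. It may also evaluate $\varphi,\psi,\nabla G,\nabla^2G$. Under Assumption 1 we take $w=w'=0$.

**Theorem 2.6** (One Gibbs call per sample). *Let $n\ge1$ and $0<\varepsilon<1/2$. There is an algorithm whose output has a law $P$ on $E^n$ with $\mathsf d(P)\le\varepsilon$, and whose number of Gibbs calls is at most*

1. *$n+C\kappa^4\varepsilon^{-2}\log^2(\kappa/\varepsilon)$ under Assumption 1;*
2. *$n+C\kappa^3\varepsilon^{-1}\sqrt n+C\bar\kappa^4\varepsilon^{-2}\log^2(\bar\kappa/\varepsilon)$ under Assumption 2, where $\bar\kappa=\kappa+\log(n/\varepsilon)$.*

*Remark 2.7.* If $m_*$ has no atoms, an algorithm that outputs points returned by its calls needs at least $n$ calls. In this sense the leading term is optimal, including its constant. We count calls only: implementing a call is an ordinary sampling problem, whose cost may depend on $\sigma$ and $d$.

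*Remark 2.8.* Theorems 2.2 and 2.5 are claimed only for bilinear objectives. Part 2 of Theorem 2.6 uses modified dynamics, and Assumption 2 does not cover every functional considered in [17].

## 3. Proof of Theorem 2.2, Corollary 2.3 and Theorems 2.5 and 2.6

We first state four auxiliary results, which are proved in Appendix A.

Let $E$ be any standard Borel space with a reference law $\varpi$. To a potential $g:\mathcal P(E)\times E\to\mathbb R$ associate $B(m)\propto e^{-g(m,\cdot)}\varpi$. Call $g$ *admissible* if the following hold.

- The map $t\mapsto g(m+t(m'-m),z)$ is $C^2$ on $[0,1]$. It and its two derivatives are bounded by $C\kappa$.
- Its derivative at $0$ is $\int g'(m,z,\cdot)\,d(m'-m)$ for a kernel with $|g'|\le C\kappa$.
- $g$ is monotone: $\int(g(m,\cdot)-g(m',\cdot))\,d(m-m')\ge0$.

Under Assumption 2, take $\varpi=\pi\otimes\rho$, $\chi(z)=(\varphi(x),\psi(y))$ and $\Gamma=\beta(\nabla_1G,-\nabla_2G)$. Then
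$$g(m,z)=\int k_0(z,\cdot)\,dm+\chi(z)\cdot\Gamma\Big(\int\chi\,dm\Big),\qquad k_0(z,z')=\beta\big(f(x,y')-f(x',y)\big),\tag{2}$$
is admissible, because $k_0$ is antisymmetric and $\Gamma$ is monotone.

**Lemma 3.1.** *Let $g$ be admissible.*

1. *$B$ has a unique fixed point $m_*$, and $\mathrm{D_{KL}}(m|m_*)\le\mathrm{D_{KL}}(m|B(m))$ for every $m$.*
2. *Start from a Dirac mass $\hat m_0$. Draw $Z_j\sim B(\hat m_j)$ and set $\hat m_{j+1}=\frac j{j+2}\hat m_j+\frac2{j+2}\delta_{Z_j}$. If $\chi$ is vector-valued with $|\chi|\le2$, then $\mathbb E|\int\chi\,d(\hat m_J-m_*)|^2\le C\kappa^2/J$ for $J\ge1$.*

The inequality in part 1 is a form of the sandwich lemma of [17].

**Antisymmetric kernels.** Until the proof of Theorem 2.6(2), we take $g(m,z)=\int k_0(z,\cdot)dm$ for an arbitrary antisymmetric kernel $k_0$, with $3\sup|k_0|\le\kappa$ and $\kappa\ge2$. This includes Assumption 1. Define
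$$v=\int k_0(\cdot,z')\,m_*(dz'),\qquad k(z,z')=k_0(z,z')-v(z)+v(z'),\qquad u_m=\int k(\cdot,z')\,m(dz').$$
The kernel $k$ is antisymmetric, bounded by $\kappa$, and has $m_*$-mean zero in each variable. Since $m_*\propto e^{-v}\varpi$,
$$B(m)=e^{-u_m-W(m)}m_*,\qquad W(m):=\log\int e^{-u_m}dm_*=\mathrm{D_{KL}}(m_*|B(m))\in[0,\kappa].\tag{3}$$

For an exchangeable law $P$ on $E^n$, define $P^+$ on $E^{n+1}$ by *insertion*. Draw $(z_1,\dots,z_n)\sim P$, with empirical measure $m$. Then draw $z_0\sim B(m)$ and shuffle the $n+1$ points.

**Lemma 3.2** (Insertion in total variation). *If $n\ge\kappa^2$, then $\mathsf d(P^+)\le\mathsf d(P)+C\kappa^2n^{-3/2}$.*

Call $(z_0,\dots,z_n)$ *good* if $|u_m(z_0)|\le1/10$ and $W(m)\le1/10$, where $m$ is the empirical measure of $z_1,\dots,z_n$. Otherwise call it *bad*. Put
$$\mathcal E(P)=\mathbb E_{m_*\otimes P}\big[(u_m(z_0)^4+W(m)^2)\mathbf 1_{\rm good}\big].$$
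Let $\mathcal B(P)$ be the sum of the probabilities of the bad set under three laws: $m_*\otimes P$, the law of the insertion before shuffling, and $P^+$.

**Lemma 3.3** (Insertion in entropy). *If $\mathsf H(P)<\infty$, then $\mathsf H(P^+)\le\mathsf H(P)+\kappa$ and*
$$\mathsf H(P^+)+\frac{\mathsf d(P)^2}{4(n+1)}\le\mathsf H(P)+16\,\mathcal E(P)+3\kappa\,\mathcal B(P).$$

We apply this to two chains. In each, $m_j$ is the empirical measure of the $n_j$ points present before step $j$, and $Z_j\sim B(m_j)$ is the point inserted at step $j$.

- **(P)** Here $j\ge0$ and $n_j=N-1$. After each insertion, a uniformly chosen one of the $N$ points is deleted. This is the jump chain of the particle system, observed after each deletion.
- **(F)** Here $j\ge1$, $n_j=j$, and nothing is deleted. This is fictitious play.

Write $h_j=1/(n_j+1)$ and $W_j=W(m_j)$.

**Lemma 3.4** (A priori bounds).

1. *In (P), $\log\mathbb Ee^{NW_j/(16\kappa^2)}\le\frac12+N(1-1/N)^j$. In (F), $\log\mathbb Ee^{jW_j/(16\kappa^2)}\le1+\log j$.*
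2. *Let $A_j$ start at $\kappa$ and satisfy $A_{j+1}=(1-h_j)A_j+h_j\kappa\sqrt{2W_j}$. There are random functions $M_j$ with $|u_{m_j}|\le A_j+|M_j|$ everywhere and*
$$\mathbb P(|M_j(\zeta)|>s)\le C\exp(\kappa-c\,n_js^2/\kappa^2),\qquad s>0.$$
*Here $\zeta$ may be a deterministic point, one of the initial points, or $Z_l$ for a fixed $l\le j$.*

**Proof of Theorem 2.2.** We may assume $\mathsf H(P^N_0)<\infty$. Consider chain (P), and let $P_j$ be the exchangeable law of its $N-1$ points before step $j$. Put $h=1/N$ and $j_0=\lceil2N\log N\rceil$.

For any fixed absolute $c>0$, taking $C_0$ large ensures that $e^{-cN/\kappa^4}\le N^{-10}$. Indeed, with $x=N/\kappa^4\ge C_0\log2$, we have $\log N\le4x/C_0+\log x$.

*Step 1: The bad set is negligible.* Lemma 3.4 gives
$$\mathbb Ee^{NW_j/(16\kappa^2)}\le e,\qquad j\ge j_0.\tag{4}$$
Let $j\ge2j_0$. Since $A_{j_0}\le\kappa^2$,
$$A_j\le\frac{\kappa^2}{N^2}+\kappa\Big(2\sum_{l=j_0}^{j-1}h(1-h)^{j-1-l}W_l\Big)^{1/2}.$$
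The weights sum to at most one, so by Jensen's inequality the weighted sum also satisfies (4). Hence
$$\mathbb P(A_j>1/20)+\mathbb P(W_j>1/10)\le Ce^{-cN/\kappa^4}\le CN^{-10}.$$
Also $\mathbb P(|M_j(\zeta)|>1/20)\le Ce^{\kappa-cN/\kappa^2}\le CN^{-10}$ for every $\zeta$ allowed in Lemma 3.4. This bounds the first two probabilities in $\mathcal B(P_j)$.

Under $P_j^+$, the pair $(z_0,m)$ has the law of the point deleted at step $j$ together with $m_{j+1}$. The deleted point is $Z_l$ with probability $h(1-h)^{j-l}$, so the indices $l\le j-N^2$ contribute at most $e^{-N}$. A union bound over the remaining indices and the initial points gives
$$\mathcal B(P_j)\le CN^{-8},\qquad j\ge2j_0.\tag{5}$$

*Step 2: The entropy controls the fourth moment.* Let $n=N-1$ and $(z_1,\dots,z_n)\sim P_j$. Let $\gamma_i$ be the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$, and set $T=\|\frac1n\sum_i\gamma_i-m_*\|_1\le2$. Pinsker's inequality and the chain rule give $\mathbb ET^2\le2\mathsf H(P_j)/n$.

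For fixed $z$, define
$$M'(z)=\frac1n\sum_i\int k(z,\cdot)\,d(\delta_{z_i}-\gamma_i).$$
This is a sum of martingale differences bounded by $2\kappa/n$, so $\mathbb EM'(z)^4\le C\kappa^4/n^2$. Moreover $|u_m|\le\kappa T+|M'|$. Distinguishing whether $|u_m|\ge2\kappa T$, we find
$$u_m^4\le16M'^4+4\kappa^2T^2u_m^2.$$
When $W=W(m)\le1/10$,
$$\int_{|u_m|\le1/10}u_m^2\,dm_*\le3\int(e^{-u_m}-1+u_m)\,dm_*=3(e^W-1)\le4W.$$
By (4), $\mathbb EW^2\le C\kappa^4/N^2$. Therefore
$$16\,\mathcal E(P_j)\le\frac{C\kappa^4}{N^2}+256\kappa^2\,\mathbb E\big[T^2W\mathbf 1_{W\le1/10}\big].$$
Split the last expectation at $W=1/(2048\kappa^2)$. By (4), larger values of $W$ have probability at most $CN^{-10}$. Hence
$$16\,\mathcal E(P_j)\le\frac{C\kappa^4}{N^2}+\frac{\mathsf H(P_j)}{2N},\qquad j\ge2j_0.\tag{6}$$

*Step 3: Contraction.* Let $\mathcal H_j$ be the entropy of the $N$-particle law after $j$ jumps, so that $\mathcal H_{j+1}=\mathsf H(P_j^+)$. By (B.1), $\mathsf H(P_j)\le(1-1/N)\mathcal H_j$. Put $a=1-1/(2N)$. Lemma 3.3, (5) and (6) give
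$$\mathcal H_{j+1}\le a\mathcal H_j+\frac{C\kappa^4}{N^2}+\kappa\mathbf 1_{j<2j_0}.$$
Since $a^{-2j_0}\le CN^2$ and $\kappa\le N$, iteration yields
$$\mathcal H_j\le a^j(\mathcal H_0+CN^4)+\frac{C\kappa^4}{N}.\tag{7}$$
The number of jumps by time $t$ is Poisson with mean $\alpha Nt$ and is independent of the jump chain. Averaging $a^j$ over this law gives $e^{-\alpha t/2}$. Convexity of $\mathsf H$ completes the proof. ∎

**Proof of Corollary 2.3.** Start from $m_*^{\otimes N}$ and let $t\to\infty$. Lower semicontinuity gives $\mathsf H(P^N_\infty)\le C\kappa^4/N$. The limit is exchangeable, so (B.1) applies. ∎

**Proof of Theorem 2.5.** Consider chain (F), for which $P_{j+1}=P_j^+$ and $\mathsf H(P_1)\le\kappa$. In this proof, $O(\cdot)$ may depend on $\kappa$.

Lemma 3.4 gives $\|W_j\|_{L^2}=O(\log j/j)$. Since $A_j=\frac\kappa j(1+\sum_{l<j}\sqrt{2W_l})$, Minkowski's inequality gives $\|A_j\|_{L^4}=O(\sqrt{\log j/j})$. Thus, uniformly over the points $\zeta$ allowed in Lemma 3.4,
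$$\mathbb E\big[u_{m_j}(\zeta)^4+W_j^2\big]=O(\log^2j/j^2).$$
Under $P_j^+$, the point $z_0$ is an independent uniform choice among the $j+1$ points. The empirical measure $m$ of the others satisfies $\sup|u_m-u_{m_{j+1}}|\le2\kappa/j$, and hence $|W(m)-W_{j+1}|\le2\kappa/j$. Markov's inequality now gives
$$\mathcal E(P_j)+\mathcal B(P_j)=O(\log^2j/j^2).$$
Summing Lemma 3.3 over $j$ shows that $\sum_j\mathsf d(P_j)^2/j<\infty$. Hence $\liminf_j\mathsf d(P_j)=0$. By Lemma 3.2, $\mathsf d(P_n)\le\mathsf d(P_j)+C\kappa^2/\sqrt j$ for $n\ge j\ge\kappa^2$, so the whole sequence tends to zero. ∎

**Proof of Theorem 2.6(1).** Take $N=\lceil C\kappa^4(\varepsilon^{-2}+\log\kappa)\rceil$. Draw $N$ independent points from $\varpi$ and perform $\lceil12N\log N\rceil$ jumps of the particle system. By (7) and Pinsker's inequality, the resulting law has $\mathsf d\le C\kappa^2/\sqrt N$.

If $n\le N$, output $n$ of these points. Otherwise perform $n-N$ insertions without deletions. By Lemma 3.2, these add at most $C\kappa^2/\sqrt N$ to $\mathsf d$. The error is at most $\varepsilon$ if the constant in $N$ is large, and the number of calls is at most $n+CN\log N$. ∎

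**Proof of Theorem 2.6(2).** We reduce to part 1. It suffices to reach error $C\varepsilon$.

*Step 1: Reduction to an affine potential.* Run the scheme of Lemma 3.1(2) for the potential (2), with $J=\lceil\kappa^3\sqrt n/\varepsilon\rceil$. Put $a_0=\int\chi\,d\hat m_J$ and $a_*=\int\chi\,dm_*$.

Replace $\Gamma$ by its first-order expansion at $a_0$, written $a\mapsto w_0+(S+\Omega)a$ with $S$ symmetric and $\Omega$ antisymmetric. Monotonicity gives $S\succeq0$, so the new potential is admissible. Denote its best response by $B^\circ$ and its fixed point by $m^\circ$.

At $m_*$, the two potentials differ by at most $C\kappa|a_0-a_*|^2$. Lemma 3.1(1) and Hoeffding's lemma give
$$\mathrm{D_{KL}}(m_*|m^\circ)\le\mathrm{D_{KL}}(m_*|B^\circ(m_*))\le C\kappa^2|a_0-a_*|^4.$$
Consequently
$$\mathbb E\,\mathrm{TV}\big(m_*^{\otimes n},(m^\circ)^{\otimes n}\big)\le C\kappa\sqrt n\,\mathbb E|a_0-a_*|^2\le C\varepsilon.\tag{8}$$
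From now on we condition on $a_0$.

*Step 2: Convexity as a Gaussian opponent.* Put $\omega=S^{1/2}\chi$, so that $|\omega|^2\le C\kappa$. Define
$$k_1(z,z')=k_0(z,z')+\chi(z)\cdot\Omega\chi(z')+w_0\cdot(\chi(z)-\chi(z')).$$
This kernel is antisymmetric and bounded by $C\kappa$. Attach to each particle a vector $\theta$, take the reference law $\tilde\varpi=\varpi\otimes\mathcal N(0,I)$, and use the antisymmetric kernel
$$\tilde k\big((z,\theta),(z',\theta')\big)=k_1(z,z')+\omega(z)\cdot\theta'-\omega(z')\cdot\theta.$$
Consider a measure with $z$-marginal $m$ and mean $\bar\theta$. Its best response $\tilde B$ is the product of
$$\propto\exp\Big(-\int k_1(z,\cdot)\,dm-\omega(z)\cdot\bar\theta\Big)\varpi(dz)\qquad\text{and}\qquad\mathcal N\Big(\int\omega\,dm,\ I\Big).$$
For an empirical measure, one Gibbs call and one Gaussian vector give a sample from this law. The formula also shows that $\tilde m=m^\circ\otimes\mathcal N(\int\omega\,dm^\circ,I)$ is a fixed point of $\tilde B$.

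Let $K=C_1\bar\kappa$ with $C_1$ a large absolute constant. The algorithm runs the procedure of part 1 with $\tilde B$, using $3K$ in place of $\kappa$, and outputs the $z$-components. This takes $n'\le n+CK^4\varepsilon^{-2}\log^2(K/\varepsilon)$ calls.

*Step 3: Truncation.* The kernel $\tilde k$ is unbounded, so for the analysis we clip it to $[-K,K]$. The clipped kernel is antisymmetric. Let $\tilde B_K$ be its best response and $\tilde m_K$ its fixed point. By part 1, the clipped procedure has output within $\varepsilon$ of $\tilde m_K^{\otimes n}$.

Put $R=e^{(|\tilde k|-K)_+}-1$. Under either $\tilde\varpi^{\otimes2}$ or $\tilde m^{\otimes2}$, and given $z,z'$, the variable $\tilde k$ is Gaussian with mean and variance bounded in absolute value by $C\kappa$. So for $C_1$ large,
$$\mathbb ER\le\mathbb Ee^{6(|\tilde k|-K)}\le2e^{C\kappa-6K}\le e^{-5K}.\tag{9}$$
At any measure $m$, the clipped and unclipped potentials differ by a function $\delta$ satisfying $e^{|\delta|}-1\le\int R\,dm$, by Jensen's inequality. This has two consequences.

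First, by Lemma 3.1(1) and (9),
$$\mathrm{D_{KL}}(\tilde m|\tilde m_K)\le\mathrm{D_{KL}}(\tilde m|\tilde B_K(\tilde m))\le\int|\delta|\,d\tilde m+\log\int e^{|\delta|}d\tilde m\le2e^{-5K}.$$
Hence $\mathrm{TV}(\tilde m^{\otimes n},\tilde m_K^{\otimes n})\le\varepsilon$.

Second, $\mathrm{TV}(\tilde B(m),\tilde B_K(m))\le\iint R\,dm\,d\tilde B_K(m)$. Run the clipped procedure and condition on its deletion choices, which do not depend on the positions. Given the past, each new point has density at most $e^{2K}$ relative to $\tilde\varpi$. A new point and any fixed earlier point therefore have joint density at most $e^{4K}$. By (9), the expected total variation distance at each step is at most $e^{-K}$. The two procedures can thus be coupled to agree except with probability $n'e^{-K}$, which is at most $\varepsilon$ for $C_1$ large.

The $z$-components of the output are therefore within $3\varepsilon$ of $(m^\circ)^{\otimes n}$. Averaging over $a_0$ and using (8) finishes the proof. ∎

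## Appendix A. Technical results and proofs

### A.1. Auxiliary results

In the first two proofs, $\mathbb E$ denotes integration against $m_*^{\otimes(n+1)}$. Let $m^{-i}$ be the empirical measure of the points other than $z_i$, and put
$$u_i=u_{m^{-i}}(z_i),\qquad b_i=e^{-u_i-W(m^{-i})},\qquad r_i=b_i-1+u_i.$$
Let $\mathbb E_i$ integrate over $z_i$ alone. Antisymmetry and (3) give
$$\sum_{i=0}^nu_i=0,\qquad \mathbb E_iu_i=\mathbb E_ir_i=0.\tag{A.1}$$
We omit the index when $i=0$, and write $W=W(m^{-0})$.

**Proof of Lemma 3.2.** Insertion is a Markov kernel, so it contracts total variation. It therefore suffices to treat $P=m_*^{\otimes n}$. By (A.1), the density of $P^+$ is then
$$\frac1{n+1}\sum_ib_i=1+\frac1{n+1}\sum_ir_i.$$
For $i\ne j$, (A.1) implies $\mathbb E[r_ir_j]=\mathbb E[(r_i-\mathbb E_jr_i)(r_j-\mathbb E_ir_j)]$. Let a prime indicate that $z_1$ has been replaced by an independent copy. By Cauchy–Schwarz and symmetry,
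$$\mathbb E\Big(\sum_ir_i\Big)^2\le(n+1)\mathbb Er^2+n(n+1)\mathbb E(r-r')^2.\tag{A.2}$$

Given $z_0$, the variable $u$ is an average of $n$ independent centered variables bounded by $\kappa$. It is therefore sub-Gaussian at scale $\kappa/\sqrt n\le1$. Also $W\le\mathbb E_0[e^{-u}-1+u]\le\mathbb E_0[u^2e^{|u|}]$. It follows that
$$\|u\|_{L^8}\le C\kappa/\sqrt n,\qquad\|e^{|u|}\|_{L^8}\le C,\qquad\|W\|_{L^4}\le C\kappa^2/n.$$
Since $|r|\le(u^2+W)e^{|u|}$, we get $\mathbb Er^2\le C\kappa^4/n^2$.

Next interpolate linearly between the empirical measures before and after replacing $z_1$. Along this segment $m_t$, we have $\sup|\dot u|\le2\kappa/n$. Convexity of $W$ gives $W(m_t)\le W+W'$. By Pinsker's inequality,
$$|\dot W|=\Big|\int\dot u\,d(B(m_t)-m_*)\Big|\le\frac{2\kappa}n\sqrt{2(W+W')}.$$
At each point of the segment, $\dot r=(1-b)\dot u-b\dot W$, with $b\le e^{|u|}$ and $|1-b|\le(|u|+W)e^{|u|}$. Thus
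$$|r-r'|\le\frac{C\kappa}{n}\Big(|u|+\frac\kappa n+W+W'+\sqrt{W+W'}\Big)e^{|u|}.$$
Hence $\mathbb E(r-r')^2\le C\kappa^4/n^3$. The right side of (A.2) is at most $C\kappa^4/n$, and Cauchy–Schwarz gives $\mathsf d(P^+)\le C\kappa^2n^{-3/2}$. ∎

**Proof of Lemma 3.3.** The first bound follows from the chain rule and $\log b\le\kappa$, since shuffling cannot increase $\mathsf H$.

Let $p_i$ be the density of $P$ relative to $m_*^{\otimes n}$, evaluated at the points other than $z_i$, and write $p=p_0$. The density of $P^+$ is the symmetric function $q=\frac1{n+1}\sum_ip_ib_i$. By symmetry and $\mathbb E_0b=1$,
$$\mathsf H(P^+)-\mathsf H(P)=\mathbb E[pb\log(q/p)].$$
The zero-sum structure enters here: (A.1) and the symmetry of $q$ give $\mathbb E[qu]=0$. We also have $\mathbb E[pu]=0$ and $\mathbb Ep=\mathbb Eq=1$. Hence $\mathsf H(P^+)-\mathsf H(P)=\mathbb E\,\Xi$, where
$$\Xi:=pb\log\frac qp+(u-1)(q-p)=r(q-p)-bD,\qquad D:=p\log\frac pq-p+q\ge(\sqrt p-\sqrt q)^2.$$

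On the good set, write $r=(e^{-s}-1+s)-W$ with $s=u+W$. This shows that $|r|\le1/10$ and $|r|\le2u^2+2W$. Also $b\ge3/4$. For $|t|\le1/2$, maximizing over $q\ge0$ gives
$$t(q-p)-D\le p\,(-t-\log(1-t))\le pt^2.$$
Taking $t=2r$, we obtain
$$\Xi+\tfrac14(\sqrt p-\sqrt q)^2\le2pr^2\le16p\,(u^4+W^2).$$

On the bad set, $pb\log(q/p)=pb\log\frac q{pb}+pb\log b\le q+\kappa pb$. The first expression for $\Xi$ then gives
$$\Xi+\tfrac14(\sqrt p-\sqrt q)^2\le3\kappa(p+pb+q).$$
The functions $p$, $pb$ and $q$ are the densities of the three laws in the definition of $\mathcal B(P)$.

It remains to bound $\mathbb E(\sqrt p-\sqrt q)^2$ from below. Let $\bar s=\frac1{n+1}\sum_i\sqrt{p_i}$. By symmetry, and because the mean minimizes squared error,
$$\mathbb E(\sqrt p-\sqrt q)^2\ge\frac1{n+1}\sum_i\mathbb E(\sqrt{p_i}-\bar s)^2=\operatorname{Var}\sqrt p-\operatorname{Var}\bar s.$$
By (B.2) and (B.3), this is at least $\operatorname{Var}(\sqrt p)/(n+1)\ge\mathsf d(P)^2/(n+1)$. ∎

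**Proof of Lemma 3.4.** Let $\mathcal F_j$ be the history before step $j$. Write $h=h_j$, $B_j=B(m_j)$ and $\Delta=m_{j+1}-m_j$. In both chains,
$$\mathbb E[\Delta|\mathcal F_j]=h(B_j-m_j),\qquad\sup|u_\Delta|\le4\kappa h.$$

*Part 1.* By Hoeffding's lemma,
$$W_{j+1}-W_j=\log\int e^{-u_\Delta}dB_j\le\xi+8\kappa^2h^2,\qquad\xi:=-\int u_\Delta\,dB_j.$$
Let $I_j=\mathrm{D_{KL}}(B_j|m_*)$. Since $\int u_\Delta\,dm_*=0$, Pinsker's inequality gives $|\xi|\le4\kappa h\sqrt{2I_j}$. Since $\int u_{B_j}dB_j=0$,
$$\mathbb E[\xi|\mathcal F_j]=h\int u_{m_j}dB_j=-h(I_j+W_j).$$
Take $\lambda=1/(16\kappa^2h)$. A second application of Hoeffding's lemma gives
$$\log\mathbb E[e^{\lambda\xi}|\mathcal F_j]\le-\lambda h(I_j+W_j)+16\lambda^2\kappa^2h^2I_j=-\lambda hW_j.$$
Therefore
$$\mathbb E[e^{\lambda W_{j+1}}|\mathcal F_j]\le e^{\lambda(1-h)W_j+h/2}.$$
Let $\ell_j$ be the logarithmic moment in the statement. In (P), Jensen's inequality gives $\ell_{j+1}\le(1-h)\ell_j+h/2$, with $\ell_0\le N$. In (F), $\lambda(1-h)=j/(16\kappa^2)$, so $\ell_{j+1}\le\ell_j+1/(2j+2)$, with $\ell_1\le1$. Both claims follow.

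*Part 2.* Write $u_{m_{j+1}}=(1-h_j)u_{m_j}+h_ju_{B_j}+\eta_j$. For each $z$, $\eta_j(z)$ is a martingale difference bounded by $8\kappa h_j$. Define $M_{j+1}=(1-h_j)M_j+\eta_j$, starting from zero. Since
$$|u_{B_j}|\le\kappa\|B_j-m_*\|_1\le\kappa\sqrt{2W_j},$$
induction gives $|u_{m_j}-M_j|\le A_j$.

In both chains, $M_j$ is a deterministically weighted sum of the $\eta_l$ with $l<j$. Each term is bounded by $8\kappa/n_j$, and the individual bounds have sum of squares at most $64\kappa^2/n_j$. Azuma's inequality proves the tail bound for deterministic and initial points.

For $\zeta=Z_l$, split the sum into three parts.

- The terms before $l$ form an $\mathcal F_l$-measurable function. Given $\mathcal F_l$, the point $Z_l$ has density at most $e^\kappa$ relative to $m_*$. So the bound for deterministic points applies, with an extra factor $e^\kappa$.
- The term $l$, if present, is at most $8\kappa/n_j$.
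- The later terms, evaluated at $Z_l$, are still martingale differences, so Azuma's inequality applies.

Combining the three parts and adjusting $c,C$ proves the claim. ∎

### A.2. Existence and approximation of the equilibrium

**Proof of Lemma 3.1.** We use a discrete form of the Lyapunov computation of [17]. Write $g(m)$ for $g(m,\cdot)$ and set
$$U(m)=\int g(m)\,dm+\log\int e^{-g(m)}d\varpi,\qquad\Lambda(m)=\mathrm{D_{KL}}(m|B(m))=\mathrm{D_{KL}}(m|\varpi)+U(m).$$
Along segments, the second derivative of $U$ is at most $C\kappa^2$. Let $B=B(m)$, and let $\dot g$ be the derivative of $g$ in the direction $B-m$. The derivative of $U$ in this direction is
$$\int g(m)\,d(B-m)-\int\dot g\,d(B-m)\le\int g(m)\,d(B-m)=-U(m)-\mathrm{D_{KL}}(B|\varpi),$$
by monotonicity. So for any random probability measure $\zeta$ with mean $B$, and any $h\in[0,1]$,
$$h\,\mathrm{D_{KL}}(B|\varpi)+\mathbb EU((1-h)m+h\zeta)\le(1-h)U(m)+C\kappa^2h^2.\tag{A.3}$$
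The Gibbs variational principle gives, for all $m,m'$,
$$U(m)\ge\int g(m)\,d(m-m')-\mathrm{D_{KL}}(m'|\varpi).\tag{A.4}$$

*Part 1.* Take $h_j=2/(j+2)$ and $m_{j+1}=(1-h_j)m_j+h_jB(m_j)$, with $m_0=\varpi$. By (A.3) and convexity of entropy, $\Lambda(m_j)\le C\kappa^2/j$. Apply (A.4) to $m_i$ and to $m_j$, with $m'$ their midpoint. Monotonicity and Pinsker's inequality give
$$\Lambda(m_i)+\Lambda(m_j)\ge\mathrm{D_{KL}}(m_i|m')+\mathrm{D_{KL}}(m_j|m')\ge\tfrac14\|m_i-m_j\|_1^2.$$
Thus $m_j$ converges in total variation. Since $B$ is continuous and $\Lambda(m_j)\to0$, the limit $m_*$ is a fixed point.

Now (A.4) with $m'=m_*$ and monotonicity give
$$U(m)\ge\int g(m_*)\,d(m-m_*)-\mathrm{D_{KL}}(m_*|\varpi)=-\int\log\frac{dm_*}{d\varpi}\,dm.\tag{A.5}$$
Adding $\mathrm{D_{KL}}(m|\varpi)$ shows that $\Lambda(m)\ge\mathrm{D_{KL}}(m|m_*)$. This also proves uniqueness.

*Part 2.* Define $\bar m_{j+1}=(1-h_j)\bar m_j+h_jB(\hat m_j)$, with $\bar m_0=\varpi$. By (A.3), the quantity $e_j=\mathbb E[\mathrm{D_{KL}}(\bar m_j|\varpi)+U(\hat m_j)]$ satisfies $e_{j+1}\le(1-h_j)e_j+C\kappa^2h_j^2$. Hence $e_J\le C\kappa^2/J$.

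Since $h_0=1$, the measures $\hat m_J$ and $\bar m_J$ have the same mean. So (A.5) gives $\mathbb E\,\mathrm{D_{KL}}(\bar m_J|m_*)\le e_J$. Finally, $\int\chi\,d(\hat m_J-\bar m_J)$ is a sum of $J$ martingale differences of norm at most $C/J$. Orthogonality and Pinsker's inequality conclude the proof. ∎

**Proof of Proposition 2.1.** For the potential (2), every $B(m)$ is a product measure, so $m_*$ is one too. By convexity-concavity and the Gibbs variational principle, its factors form a saddle point of (1). Strict convexity of entropy makes the saddle point unique.

Under Assumption 1, (3) gives $B(m)\ge e^{-2\kappa}m_*$. With positive probability every clock rings exactly once in $[0,1]$. The time-one kernel therefore dominates a positive multiple of $m_*^{\otimes N}$, and Doeblin's theorem applies. ∎

### A.3. Additional results

**Proof of Proposition 2.4.** The equilibrium is uniform. We may assume $\mathsf H(P^N_\infty)\le1/288$, so that $\mathsf d(P_\infty^N)\le1/24$.

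Let $\bar Y$ be the mean of the $y$-coordinates of particles $2,\dots,N$. Under the product law, $\mathbb E\bar Y^2=\frac2{3(N-1)}$ and $\mathbb E\bar Y^4\le3(\mathbb E\bar Y^2)^2$. By the Paley–Zygmund inequality, the event $\bar Y^2\ge1/(3N)$ has probability at least $1/12$. Under $P^N_\infty$ it therefore has probability at least $1/24$.

By stationarity, the law of particle 1 is the mean of its resampling law. Hence
$$\mathbb P(X_1=0)=\mathbb E\frac1{1+2\cosh(\beta\bar Y)}\le\frac13-c\min\Big\{1,\frac{\beta^2}N\Big\}.$$
Pinsker's inequality and (B.1) with $k=1$ give $\mathsf H(P^N_\infty)\ge cN\min\{1,\beta^4/N^2\}$, which implies the claim. ∎

## Appendix B. Notation and standard inequalities

We write $\|P-Q\|_1=2\,\mathrm{TV}(P,Q)$. The following can be found in [4].

- Pinsker: $\|P-Q\|_1^2\le2\,\mathrm{D_{KL}}(P|Q)$.
- Hoeffding's lemma: if $|\xi|\le a$, then $\log\mathbb Ee^{\xi}\le\mathbb E\xi+a^2/2$.
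- Azuma: a sum of martingale differences bounded by constants $a_i$ exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2\sum a_i^2))$.

If $P$ is exchangeable on $E^N$ with $k$-particle marginal $P^k$, Han's inequality gives
$$\mathsf H(P^k)\le\frac kN\,\mathsf H(P).\tag{B.1}$$

Let $z_0,\dots,z_n$ be i.i.d., and let $\phi$ be a symmetric square-integrable function of $n$ variables. Then
$$\operatorname{Var}\Big(\frac1{n+1}\sum_{i=0}^n\phi\big((z_j)_{j\ne i}\big)\Big)\le\frac n{n+1}\operatorname{Var}\phi.\tag{B.2}$$
Indeed, this averaging multiplies the variance of the degree-$l$ part of the Hoeffding decomposition by $(n+1-l)/(n+1)$.

Finally, let $P$ have density $p$ relative to $Q$. Cauchy–Schwarz applied to $|p-1|=|\sqrt p-1|(\sqrt p+1)$ gives
$$\mathrm{TV}(P,Q)^2\le1-(\mathbb E_Q\sqrt p)^2=\operatorname{Var}_Q\sqrt p.\tag{B.3}$$
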